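# The three exchangeable buffets of Gibbs type

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gibbs-type partitions and Indian buffet processes obey a common rule: among sets of old dishes of a given size, a customer chooses with odds that multiply over dishes and depend only on their popularity. We find all exchangeable feature allocations that obey this rule, assuming that there are infinitely many dishes, that every dish recurs, and that no dish implies another. How many dishes a customer takes may depend on the past in any way. Exactly three families exist: thinned Gibbs-type partitions, generalized Indian buffet processes with a random mass, and an exceptional family in which one extra dish may be added to a stable buffet. In particular, no such model gives every customer two dishes, or produces a power law in the number of dishes per customer. We also prove a paintbox theorem for all exchangeable feature allocations whose row and column sums are sufficient.

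## 1 Introduction

The Gibbs-type partitions (Gnedin and Pitman, 2006) and the Indian buffet process, or IBP (Griffiths and Ghahramani, 2006), owe much of their popularity to their simple sequential descriptions. Heaukulani and Roy (2020) linked the two by attaching a buffet to each Gibbs-type partition. Their *Gibbs-type IBP* retains only the structural distribution of the partition, and each of its customers takes a Poisson number of dishes.

One may hope for a closer link: a class of sequentially tractable models that contains the partitions and the buffets themselves, together with models in between, where the number of dishes per customer is a modeling choice. In this article we formulate such a class and determine its members. The intermediate models do not exist, although one further family does.

### 1.1 Exchangeable feature allocations

Customers $1,2,\dots$ each take finitely many dishes. A dish is identified with the set of customers who take it, and the resulting multiset is a *feature allocation* (Broderick et al., 2013).

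Let $K_n$ count the dishes taken by the first $n$ customers. Let $Z_n$ be their $n\times K_n$ incidence matrix, with columns in uniformly random order, and put $f_n(z):=\mathbb P(Z_n=z)$. Exchangeability means that $f_n$ is invariant under permutations of the rows. For a binary matrix $z$ with $k$ nonzero columns, we write $r_1,\dots,r_n$ for its row sums, $m_1,\dots,m_k$ for its column sums, and $t$ for their common total.

We call the allocation *nondegenerate* if, almost surely, there are infinitely many dishes, each is taken infinitely often, and none is contained in another.

Two constructions will be needed. A *Gibbs-type partition* with discount $\alpha<1$ gives probability $V_{n,k}\prod_\ell(1-\alpha)_{m_\ell-1}$ to each partition of $[n]:=\{1,\dots,n\}$ with block sizes $m_1,\dots,m_k$. By Gnedin and Pitman (2006, Thm. 12), it is a mixture of extreme ones. Apart from the one-block and all-singleton partitions, the extremes are:

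- partitions with finitely many blocks, when $\alpha<0$;
- Dirichlet process partitions, when $\alpha=0$;
- $\alpha$-stable Poisson–Kingman partitions with given total mass, when $0<\alpha<1$.

For $\gamma>0$ and a probability measure $\mu$ on $(0,1)$, the *generalized IBP* $\mathrm{IBP}(\gamma,\mu)$ has one dish for each point $p$ of a Poisson process with intensity $\gamma p^{-1}\mu(\mathrm dp)$. Customers take that dish independently with probability $p$ (Roy, 2014). The Gibbs-type IBPs are of this form. The stable IBP of Teh and Görür (2009) has $\mu=\mathrm{beta}(1-\alpha,\theta+\alpha)$.

### 1.2 Proportional buffets

Fix numbers $x_n(m)>0$, for $1\le m\le n$. In a *proportional buffet*, customer $n+1$

- decides how many old dishes and how many new dishes to take, by an arbitrary random rule that may depend on the whole past;
- then selects a set $A$ of old dishes of the chosen size with probability proportional to $\prod_{\ell\in A}x_n(m_\ell)$.

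**Theorem 1.** *A nondegenerate exchangeable feature allocation is a proportional buffet if and only if it belongs to one of the following families.*

1. ***Restaurants.*** *Fix $\alpha\in[0,1)$. From any joint distribution, draw $\rho\in(0,1]$ and a nontrivial extreme Gibbs-type law with discount $\alpha$. Customers attend independently with probability $\rho$, and those who attend are partitioned according to that law. The blocks are the dishes.*

2. ***Buffets.*** *Fix $\mu$ with $\int p^{-1}\mu(\mathrm dp)=\infty$. Draw $\gamma>0$ from any distribution and run $\mathrm{IBP}(\gamma,\mu)$.*

3. ***Stable buffets with a special.*** *Fix $\alpha\in[0,1)$, $\theta>-\alpha$ and $\mu=\mathrm{beta}(1-\alpha,\theta+\alpha)$. Draw $(\gamma,I)\in(0,\infty)\times\{0,1\}$ from any distribution with $\mathbb P(I=1)>0$, and run $\mathrm{IBP}(\gamma,\mu)$. If $I=1$, add one independent dish whose frequency has law $\mu$.*

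In the last two families, every number of dishes per customer, including zero, has positive probability. The following is therefore immediate.

**Corollary 2.** *Consider a nondegenerate exchangeable proportional buffet.*

- *If every customer takes at least one dish, it is a Gibbs-type partition.*
- *If the number of dishes per customer is bounded, it is at most one.*
- *The limiting empirical law of the number of dishes per customer is that of a sum of independent Bernoulli variables. It has all exponential moments.*

For instance, read dishes as vertices and customers as edges. Then no nondegenerate edge-exchangeable multigraph without loops grows by proportional attachment, whatever the weights. Within this class, the loops in the Hollywood model of Crane and Dempsey (2018) cannot be removed.

### 1.3 Outline and summary of results

In Section 2 we show that the exchangeable proportional buffets are the exchangeable allocations with

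$$
f_n(z)=V_{n,k}(r_1,\dots,r_n)\prod_{\ell=1}^kW_{n,m_\ell},\qquad W_{n,m}>0. \tag{1.1}
$$

The closest earlier results treat two special cases of (1.1). Gnedin and Pitman (2006) require all $r_i=1$ and $W_{n,m}=W_m$. Battiston et al. (2018) require that $V$ not involve the row sums and that $W_{n,m}=W_mU_{n-m}$. They obtain mixtures of stable IBPs and of beta–Bernoulli models, which were studied further by Ghilotti et al. (2024). Both classifications also cover finitely many dishes, which ours does not.

Beraha et al. (2025) characterize mixed Poisson and mixed binomial priors by predictive postulates, among models whose dishes are independent given their frequencies. Here that independence is a conclusion. Williamson et al. (2012) observed that forcing a given number of dishes on the IBP's predictive rule destroys exchangeability. Theorem 1 decides the matter for every choice of weights and every rule for the number of dishes.

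In Section 3 we describe all exchangeable allocations for which $f_n$ depends only on the row and column sums, with no nondegeneracy assumption. This extends the paintboxes of Kingman (1978) and the frequency models of Broderick et al. (2013). Campbell et al. (2018) treat the case where the rows enter only through a hard constraint. Lauritzen (2003) gives an analogue for arrays that are exchangeable in both directions.

Section 4 proves Theorem 1 when no customer takes two dishes. Section 5 derives algebraic constraints on $W$ in the remaining case, and Section 6 uses them to finish the proof.

## 2 Feature allocations of Gibbs form

### 2.1 The product formula

Let $z\oplus(A,j)$ extend $z$ by a customer who takes the old dishes $A$ and $j$ new ones. Given $Z_n=z$, this choice has probability

$$
\binom{k+j}{j}\frac{f_{n+1}(z\oplus(A,j))}{f_n(z)}. \tag{2.1}
$$

**Lemma 3.** *An exchangeable allocation is a proportional buffet if and only if (1.1) holds. One may take $x_n(m)=W_{n+1,m+1}/W_{n+1,m}$.*

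*Proof.* Sufficiency follows from (2.1). Conversely, put $W_{n+1,m}=\prod_{i<m}x_n(i)$. By (2.1) and exchangeability, the ratio $f_n(z)/\prod_\ell W_{n,m_\ell}$ is unchanged when a one is moved within its row, provided that no column becomes empty. It is also unchanged by column permutations. It remains to show that these operations connect all matrices with the same row sums and the same $k$.

Mark a single one in each column, and let $d_i\le r_i$ count the marks in row $i$. Unmarked ones move freely within their rows, so any two matrices with the same $(d_i)$ are connected. Suppose that $d_i<r_i$ and $d_j\ge1$, with $i\ne j$. Bring an unmarked one of row $i$ into a column marked in row $j$, if it is not already there, and transfer the mark. Such transfers connect all feasible vectors $(d_i)$. ∎

Replacing $W_{n,m}$ by $c_n\lambda_n^mW_{n,m}$, with $c_n,\lambda_n>0$, only changes $V$. We call this *rescaling*.

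### 2.2 The three families

All three families are nondegenerate. In the first, $f_n(z)$ vanishes unless all $r_i\le1$, in which case

$$
f_n(z)=\frac1{k!}\,\mathbb E\big[\rho^t(1-\rho)^{n-t}V_{t,k}\big]\prod_\ell(1-\alpha)_{m_\ell-1}.
$$

For $\mathrm{IBP}(\gamma,\mu)$, the numbers of columns with the various patterns are independent Poisson variables. Hence

$$
f_n(z)=\frac{\gamma^ke^{-\gamma\psi_n}}{k!}\prod_\ell\int p^{m_\ell-1}(1-p)^{n-m_\ell}\mu(\mathrm dp),
\qquad \psi_n:=\int\frac{1-(1-p)^n}{p}\,\mu(\mathrm dp). \tag{2.2}
$$

By Mecke's formula, adding one dish with law $\mu$ tilts the Poisson process by $T/\gamma$, where $T$ is the sum of its points. In the stable case this multiplies (2.2) by

$$
\frac{\mathbb E[T\mid Z_n=z]}{\gamma}=\frac{t-k\alpha}{\gamma(n+\theta)}+\frac{(\theta+\alpha)_n}{(\theta+1)_n}.
$$

Averaging over $(\gamma,I)$ preserves (1.1), which proves the "if" part of Theorem 1. A nonconstant affine function of $t$ does not factor over the columns, so the third family is disjoint from the second.

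A remark on definitions is in order. By a Gibbs-type IBP we mean the process that Heaukulani and Roy construct from random measures. They also express its probability of taking an old dish as $(m-\alpha)Q_n$. That expression is valid only in the beta case, because exchangeability within a single column forces $1/Q_{n+1}=1+1/Q_n$. We do not use it.

## 3 Constructions from random paintboxes

### 3.1 Tiered paintboxes

A *tiered paintbox* consists of:

- a finite or infinite sequence of disjoint sets of dishes, called *tiers*, all finite except perhaps a last one;
- a weight $w_\ell>0$ for each dish, summable over each tier;
- a dust weight $w_0\ge0$ attached to the last tier, if there is one, which then counts as infinite when $w_0>0$;
- a law for the appetite $r\in\{0,1,\dots\}$, which may not exceed the number of dishes available.

Each customer independently draws an appetite and takes whole tiers in order for as long as it allows. The remaining appetite is filled by a subset $A$ of the next tier and $d$ private dishes, with probability proportional to $(w_0^d/d!)\prod_{\ell\in A}w_\ell$. Private dishes are available only in the last tier.

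**Theorem 4.** *For an exchangeable feature allocation, every $f_n(z)$ depends only on the row and column sums of $z$ if and only if the allocation is a mixture of tiered paintboxes.*

We use the general representation of Campbell et al. (2018). For every exchangeable feature allocation there is a random law $P$ on pairs $(A,d)$, where $A$ is a finite subset of a countable set of recurrent dishes and $d\ge0$. Given $P$, the customers draw i.i.d. pairs, and each takes the dishes in $A$ together with $d$ private dishes.

*Proof.* For a single tier, $P(A,d)=u_{|A|+d}(w_0^d/d!)\prod_{\ell\in A}w_\ell$ for some constants $u_r$. Therefore

$$
f_n(z)=\frac1{k!}\prod_iu_{r_i}\sum_{j_1,\dots,j_k}\prod_\ell w_{j_\ell}^{m_\ell}. \tag{3.1}
$$

Here the nonzero indices are distinct, and $j_\ell=0$ is allowed only if $m_\ell=1$. This depends only on the margins. A general paintbox is a limit of single-tier ones: give tier $h$ total weight $\varepsilon^h$ and let $\varepsilon\to0$. Limits and mixtures preserve the property.

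For the converse, give the dishes i.i.d. uniform labels, and let $\mathcal F_n$ record the first $n$ labeled choices. By the law of large numbers, the labeled version of $P$ is $\mathcal F_\infty$-measurable.

Let $A,A'$ be sets of dishes seen by some fixed time. For later $n$, consider the event that the next two customers take exactly the old dishes $A$ and $A'$, and take $d$ and $d'$ new dishes, with no new dish in common. By (2.1), its conditional probability is

$$
\frac{(k+d+d')!}{k!\,d!\,d'!}\,\frac{f_{n+2}(z')}{f_n(z)},
$$

where $z'$ is the extended matrix. The chance that either customer takes a recurrent dish not yet seen tends to zero. By martingale convergence, the display thus converges in probability to $P(A,d)P(A',d')$.

If private dishes occur, adjoin infinitely many symbols to stand for them. For a finite set $D$ of such symbols, put $\varphi(A\cup D):=|D|!\,P(A,|D|)$. Since $f_{n+2}$ depends only on the margins, almost surely

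$$
\varphi(S)\varphi(S')=\varphi(S-i+j)\,\varphi(S'-j+i),\qquad i\in S\setminus S',\quad j\in S'\setminus S. \tag{3.2}
$$

Let $\mathcal S:=\{\varphi>0\}$. Write $i\sim j$ if $i=j$, or if each of the two lies in a member of $\mathcal S$ that omits the other. For distinct $i\sim j$, equation (3.2) gives $\rho_{ij}\in(0,\infty)$ such that $\varphi(B+i)=\rho_{ij}\varphi(B+j)$ for every $B$ omitting both.

Thus $\mathcal S$ is invariant under the transposition of $i$ and $j$, and it follows that $\sim$ is transitive. Moreover $\rho_{il}=\rho_{ij}\rho_{jl}$. To see this, replace $i$ by $j$ and then $j$ by $l$, reversing the order if $j$ is already present. So $\rho_{ij}=w_i/w_j$ on each class.

If $i$ and $j$ lie in different classes, one of them, say $j$, never occurs without the other. By invariance under transpositions, every member of $\mathcal S$ that meets the class of $j$ contains the whole class of $i$. Breaking ties arbitrarily, this orders the classes.

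Members of $\mathcal S$ are finite, so only finitely many dishes precede any class. The classes are therefore tiers, and the adjoined symbols lie in the last one with a common weight $w_0$. Among sets of a given size that fill the tiers in order, $\varphi$ is proportional to $\prod w_\ell$. The weights are summable on each tier because $P$ has finite mass. ∎

### 3.2 Consequences for proportional buffets

From now on the allocation is exchangeable, nondegenerate and of the form (1.1). By Theorem 4, almost surely there is one infinite tier and no dust:

$$
P(A)=u_{|A|}\prod_{\ell\in A}w_\ell,\qquad w_\ell>0,\quad \sum_\ell w_\ell<\infty .
$$

Call $r\ge1$ *possible* if $\mathbb P(u_r>0)>0$. Let $S_{n,\ell}$ count the customers in $[n]$ who take dish $\ell$.

**Lemma 5.** *Let $r$ be possible.*

*(a) Every $\mathbf m\in[n]^k$ with total $rn$ is the vector of column sums of a matrix of positive probability whose row sums all equal $r$.*

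*(b) $W_{n,m-1}W_{n,m+1}>W_{n,m}^2$ whenever $2\le m\le n-1$ and $2m\le rn$.*

*(c) Almost surely, $S_{n,\ell}/n\to p_\ell\in(0,1)$ and*

$$
x_n(S_{n,\ell})/x_n(S_{n,\ell'})\to w_\ell/w_{\ell'}.
$$

*Both $p_\ell$ and $w_\ell$ tend to zero as $\ell\to\infty$, and they order the dishes in the same way.*

*Proof.* For (a), fill the columns one after another, cycling through the rows, and use (3.1).

For (b), compare the column sums $(m-1,m+1,1,\dots,1)$ and $(m,m,1,\dots,1)$ in (3.1). We have $w^{m-1}v^{m+1}+w^{m+1}v^{m-1}\ge2w^mv^m$, strictly if $w\ne v$, and the weights are not all equal.

For (c), consider the predictive probability of "$\ell$ but not $\ell'$" divided by that of "$\ell'$ but not $\ell$". It equals $x_n(S_{n,\ell})/x_n(S_{n,\ell'})$. By martingale convergence it tends to the same ratio under $P$, which is $w_\ell/w_{\ell'}$. The other claims follow from the form of $P$. ∎

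We encode the passage from $n$ to $n+1$ customers by the polynomials

$$
L_m(X):=\frac{W_{n+1,m}+W_{n+1,m+1}X}{W_{n,m}},\qquad 1\le m\le n,
$$

suppressing $n$ from the notation. For $c=(c_0,\dots,c_k)$, let $\langle c,\cdot\rangle$ be the linear functional sending $X^a$ to $c_a$.

Sum (2.1) over $A$ and $j$ for the matrices in Lemma 5(a). For each $n$, $k$ and possible $r\le k$, this gives a vector $c\ge0$, with $c_r>0$, such that

$$
\langle c,L_{m_1}\cdots L_{m_k}\rangle=1\qquad\text{for all }\mathbf m\in[n]^k\text{ with total }rn. \tag{3.3}
$$

The term with index $a$ is the probability that the next customer takes $a$ old dishes.

## 4 At most one dish per customer

Suppose that only $r=1$ is possible. We adapt the argument of Gnedin and Pitman (2006) to weights that depend on $n$. Equation (3.3) reads

$$
\prod_\ell L_{m_\ell}(0)\,\Big(c_0+c_1\sum_\ell x_n(m_\ell)\Big)=1,\qquad c_1>0. \tag{4.1}
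$$

For $n\ge8$, apply this to $(2,2,2,2)$, $(1,3,2,2)$ and $(1,3,1,3)$, each padded with ones. With $\kappa:=L_1(0)L_3(0)/L_2(0)^2$, we find that $1,\kappa^{-1},\kappa^{-2}$ is an arithmetic progression. Hence $\kappa=1$.

It follows that $W_{n,1}W_{n,3}/W_{n,2}^2$ is constant for $n\ge8$. By Lemma 5(b), it equals $(2-\alpha)/(1-\alpha)$ for some $\alpha<1$. After rescaling, $W_{n,m}=(1-\alpha)_{m-1}$ for $m\le3$ and $n\ge8$.

Suppose this formula holds for all indices up to some $m\ge3$ whenever $n\ge m+5$. Comparing $(m,1,1,\dots)$ with $(m-1,2,1,\dots)$ in (4.1) gives

$$
x_n(m)=x_n(m-1)+x_n(2)-x_n(1)=m-\alpha ,
$$

which is the formula for $W_{n+1,m+1}$. By induction, it holds whenever $n\ge8$ and $m\le n-5$.

Now condition on $K_n=k\ge6$ and on the number $t$ of customers who eat. Those customers form a uniform subset of $[n]$. Their partition has probability proportional to $\prod_\ell(1-\alpha)_{m_\ell-1}$, and its restrictions have Gibbs form with the same $\alpha$.

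The ratio $t/n$ and the array of Gibbs weights of these restrictions range over a compact space. Since $K_n\to\infty$, a subsequential limit in distribution exhibits the allocation as a mixture of $\rho$-thinned Gibbs-type partitions with discount $\alpha$. Decompose these into extremes. Nondegeneracy excludes $\alpha<0$, $\rho=0$ and the two trivial extremes, which leaves the first family.

## 5 Constraints on the weights

For the rest of the proof, some $r\ge2$ is possible. By Lemma 5(b), $x_n$ is strictly increasing, so no two of the $L_m$ are proportional.

### 5.1 A recursion between levels

**Lemma 6.** *For every large $n$ there are complex numbers $\lambda_0$, $\lambda_1$ and $Y\ne0$, depending on $n$, such that*

$$
\lambda_0W_{n+1,m}+\lambda_1W_{n+1,m+1}=Y^mW_{n,m},\qquad 1\le m\le n-1. \tag{5.1}
$$

*Proof.* Consider a homogeneous quartic in indeterminates $y_1,\dots,y_n$ whose monomials all have the same index total $s\le2n$. If it vanishes at $y_m=L_m$, then it also vanishes at $y_m=1$. Indeed, multiply the identity by $L_1^{rn-s}$ and apply (3.3).

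Because $x_n$ is increasing, $L_m=\xi_mL_{m-1}+\eta_mL_{m+1}$ with $\xi_m,\eta_m>0$. Put

$$
Q_m(T):=\xi_my_{m-1}-y_mT+\eta_my_{m+1}T^2,\qquad 2\le m\le n-2 .
$$

The resultant of $Q_2$ and $\sum_m\kappa_mQ_m$ is a quadratic form in the $\kappa_m$. Its coefficient of $\kappa_m\kappa_{m'}$ is a homogeneous quartic in $y$ with index total $4+m+m'\le2n$, since the resultant is isobaric.

This coefficient vanishes at $y_m=L_m$, where $T=1$ is a common root. It therefore vanishes at $y_m=1$. Make that substitution, and let $Y_1,Y_2\ne0$ be the roots of $Q_2$. Then

$$
\Big(\sum_m\kappa_mQ_m(Y_1)\Big)\Big(\sum_m\kappa_mQ_m(Y_2)\Big)=0\qquad\text{for all }\kappa .
$$

One factor vanishes identically, so all the $Q_m$ share a root $Y$. Thus $(Y^m)$ solves the recurrence $y_m=\xi_my_{m-1}+\eta_my_{m+1}$. The two coefficient sequences of $(L_m)$ span its solution space, which gives (5.1). ∎

### 5.2 Balanced vectors

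Call $c\in\mathbb C^{k+1}$ *balanced at $(n,k,t)$* if $\langle c,L_{m_1}\cdots L_{m_k}\rangle$ is the same for all $\mathbf m\in\{4,\dots,n-3\}^k$ with total $t$. By Lemma 6, the vector

$$
c^*:=(\lambda_0^{k-a}\lambda_1^a)_{0\le a\le k}
$$

is balanced, with value $Y^t$.

Call $(k,t)$ *admissible* if $|t-rn|\le3k$ for some integer $1\le r\le k-4$. Call level $n$ *$C$-Möbius* if there is a Möbius transformation $g_n$ with

$$
x_n(m+1)=g_n(x_n(m)),\qquad C\le m\le n-C.
$$

**Lemma 7.** *For every $k$ there is a constant $C$ such that the following holds for large $n$. If $(k,t)$ is admissible and some vector balanced at $(n,k,t)$ is not a multiple of $c^*$, then level $n$ is $C$-Möbius.*

*Proof.* Subtracting a multiple of $c^*$ gives a balanced vector $c\ne0$ with value zero. Let $e_a$ denote the elementary symmetric polynomials. The nonzero multi-affine polynomial $\sum_ac_ae_a$ vanishes at $(x_n(m_1),\dots,x_n(m_k))$ for every $\mathbf m$ in the definition of balance.

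Choose four consecutive integers in $[4,n-3]$ within bounded distance of $(r-1)n/(k-2)$. When one variable of a nonzero multi-affine polynomial is fixed, at most one value makes the polynomial vanish identically. We can therefore fix $m_4,\dots,m_k$ among these four integers, and then give $m_3$ either of two consecutive values, leaving a nonzero polynomial in the first two variables.

For two consecutive values $\sigma=n+O(k)$, we obtain a nonzero form $d_0+d_1(y+y')+d_2yy'$ that vanishes at $(x_n(m),x_n(\sigma-m))$ for all $m$ outside bounded neighborhoods of $0$ and $n$.

If $d_1^2=d_0d_2$, this form is a multiple of $l(y)l(y')$ with $l$ affine, which is impossible because $x_n$ is injective. So $x_n(\sigma-m)=\iota_\sigma(x_n(m))$ for a Möbius involution $\iota_\sigma$. Take $g_n=\iota_{\sigma+1}\circ\iota_\sigma$. ∎

We will use the following fact twice. Fix $k$ and $C$, let $n$ be large, and let $(k,t)$ be admissible.

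> **(F)** A multi-affine polynomial in $\mathbf m$ that is constant on the integer points of $[C,n-C]^k$ with total $t$ has the form $A+B\sum_\ell m_\ell$.

To see this, subtract the constant and eliminate $m_k$. The result has degree at most two in each variable and vanishes on a grid with three values per coordinate, so it is zero. The original difference is then divisible by $\sum_\ell m_\ell-t$, and multi-affinity forces the quotient to be constant.

### 5.3 A dichotomy

**Proposition 8.** *One of the following holds.*

**(R)** *For every $k_0$ there are infinitely many $n$ at which, for all admissible $(k,t)$ with $k\le k_0$, every balanced vector is a multiple of $c^*$.*

**(S)** *There are real $\alpha,\theta$ and a constant $C$ such that, after rescaling,*

$$
W_{n,m}=\frac{\Gamma(m-\alpha)\,\Gamma(n-m+\theta+\alpha)}{\Gamma(n+\theta)},
\qquad
L_m(X)=1+\frac{m-\alpha}{n+\theta}(X-1) \tag{5.2}
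$$

*for large $n$ and $C\le m\le n-C$. Moreover, for each $k$ and all large $n$, every vector balanced at an admissible $(k,t)$ is an affine function of $a$.*

*Proof.* Suppose that (R) fails. By Lemma 7, there is a $C$ for which all large levels are $C$-Möbius. Fix a realization satisfying Lemma 5(c).

*Step 1: $g_n(0)\ne\infty$ for large $n$.* Otherwise $g_n(x)=a_n-b_n/x$ along a subsequence. This form survives multiplying $x_n$ by a constant, so we may assume $x_n(S_{n,\ell})\to w_\ell$.

Choose six dishes with $w_1<\dots<w_6$. Between $S_{n,2i-1}$ and $S_{n,2i}$, the function $x_n$ has bounded total increase over a number of steps tending to infinity. Some increment there tends to zero.

Hence the monic quadratics $x^2-a_nx+b_n=x(x-g_n(x))$ tend to zero at three bounded, separated points. This is impossible, because their second divided difference is one.

*Step 2: consecutive levels.* The map $g_n$ is not the identity, so it is conjugate over $\mathbb C$ to $\tau(y)=qy$ or to $\tau(y)=y+1$. Accordingly $x_n(m)=N(y)/D(y)$, with $y=q^m$ or $y=m$, for linearly independent polynomials $N,D$ of degree at most one.

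Put $E:=\lambda_0D+\lambda_1N\ne0$. Taking ratios in (5.1) gives

$$
x_{n-1}(m)=R(y):=\frac1Y\,\frac{N(y)\,E(\tau y)}{D(\tau y)\,E(y)} .
$$

The identity $R\circ\tau=g_{n-1}\circ R$ holds at many points, and hence everywhere.

Let $y_E$ be the zero of $E$, placed at infinity if $E$ is constant. Suppose that $y_E$ is not fixed by $\tau$ and is not a zero of $N$ or $D$. Then $R(\tau^{-1}y_E)=0$ and $R(y_E)=\infty$, contradicting Step 1. Three cases remain:

$$
\text{(a) } R\propto\frac{N(y)}{D(\tau y)},\qquad
\text{(b) } R\propto\frac{N(y)}{D(y)},\qquad
\text{(c) } R\propto\frac{N(\tau y)}{D(\tau y)}.
$$

Since $R$ is nonconstant, it has degree one. So the same $\tau$ serves at all large levels.

*Step 3: $\tau$ is a translation.* Suppose that $\tau(y)=qy$. If $|q|=1$, monotonicity of $x_n$ would put arbitrarily long runs of the points $q^m$ in order within one turn of the circle. This is impossible for $q\ne1$.

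If $|q|\ne1$, take four dishes with distinct weights. The cross-ratio of their values $x_n(S_{n,\ell})$ equals that of the points $q^{S_{n,\ell}}$. The latter degenerates, because the gaps between the counts diverge. By Lemma 5(c), however, it converges to the cross-ratio of four distinct weights.

*Step 4: the zero and the pole.* We now have $x_n(m)\propto(m-\alpha_n)/(\beta_n-m)$ with $\alpha_n,\beta_n\in\mathbb R\cup\{\infty\}$, where infinite factors are omitted. As $x_n$ is positive and increasing, both lie outside $[C,n-C]$. From level $n-1$ to level $n$, the pair $(\alpha_n,\beta_n)$ changes by $(0,1)$, $(0,0)$ or $(1,1)$ in cases (a), (b) and (c) respectively.

If $\alpha_n>n-C$ or $\alpha_n=\infty$, then $x_n(m')/x_n(m)\le3$ for $C\le m<m'\le n/2$. For large $n$ this contradicts Lemma 5(c), since $w_\ell\to0$. So $\alpha_n<C$, and $\alpha_n$ is eventually a constant $\alpha$.

If $\beta_n<C$ infinitely often, then $\beta_n$ is also eventually constant. All the ratios in Lemma 5(c) would then tend to one, which is false.

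If $\beta_n=\infty$, rescale so that $W_{n,m}=\Gamma(m-\alpha)$ away from the endpoints, where then $L_m=1+(m-\alpha)X$. Apply (F) to (3.3), with a possible $r\ge2$ and $k=r+4$. It gives $c_a=0$ for $a\ge2$, contradicting $c_r>0$.

Thus $\beta_n-n$ is finite and bounded below, and its increments are $0$ or $-1$. It is eventually a constant, which we call $\theta+\alpha$. After enlarging $C$, this is (5.2).

Finally, let $c$ be balanced and put $b_\ell=(m_\ell-\alpha)/(n+\theta)$. By (F),

$$
\sum_{A\subseteq[k]}c_{|A|}\prod_{\ell\in A}b_\ell\prod_{\ell\notin A}(1-b_\ell)=A'+B'\sum_\ell b_\ell
$$

as polynomials in $\mathbf b$. Evaluating on $\{0,1\}^k$ gives $c_a=A'+B'a$. ∎

## 6 Identifying the buffet

### 6.1 Independence of the dishes

**Proposition 9.** *Almost surely, the dishes are independent under $P$.*

*Proof.* Fix a possible $r\ge1$ and $k\ge r+4$. Let $z$ have $k$ columns and $n_0$ rows, each of sum $r$. For $h\le4$, let $\zeta$ be a binary $h\times k$ matrix with row sums $\mathbf a$.

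Consider the event that $Z_{n_0}=z$ and that the next $h$ customers make the choices $\zeta$ among these $k$ dishes. Summing (1.1) over any new columns, its probability is

$$
v_h(\mathbf a)\prod_\ell W_{n_0+h,m_\ell}. \tag{6.1}
$$

Here $\mathbf m$ lists the column sums of $z$ stacked on $\zeta$. The function $v_h$ is symmetric and does not depend on the choice of $z$.

For $h\le3$, summing over one more customer at level $n=n_0+h$ gives

$$
\langle v_{h+1}(\mathbf a,\cdot),L_{m_1}\cdots L_{m_k}\rangle=v_h(\mathbf a). \tag{6.2}
$$

By Lemma 5(a), every $\mathbf m\in\{4,\dots,n-3\}^k$ with total $t=rn_0+\sum_ia_i$ arises from some $z$. So $v_{h+1}(\mathbf a,\cdot)$ is balanced, and $(k,t)$ is admissible.

We claim that, for a suitable large $n_0$, the function $v_4$ depends only on $a_1+\dots+a_4$.

Under (R), take $n_0+3$ to be one of the levels provided there. Symmetry gives $v_4\propto\prod_ic^*_{a_i}$, and the claim follows.

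Under (S), both $v_3$ and $v_4$ are multi-affine. Write $v_4(\mathbf a,a)=F(\mathbf a)+aG(\mathbf a)$. By (5.2) and (6.2),

$$
v_3(\mathbf a)=F(\mathbf a)+G(\mathbf a)\,\frac{rn_0+a_1+a_2+a_3-k\alpha}{n_0+3+\theta}.
$$

The coefficient of each $a_i^2$ must vanish, so $G$ is constant. The claim follows by symmetry.

For an ordered $k$-tuple $\mathbf j$ of distinct dishes, let $P_{\mathbf j}$ be the law under $P$ of a customer's choices among them, viewed as a subset of $[k]$. The probability (6.1) also equals

$$
\frac1{k!}\,\mathbb E\Big[u_r^{n_0}\sum_{\mathbf j}\prod_\ell w_{j_\ell}^{m_\ell(z)}\prod_{i\le h}P_{\mathbf j}(\zeta_i)\Big].
$$

Suppose that $1_A+1_B=1_{A'}+1_{B'}$. By the claim, the four-row matrices $(A,B,A,B)$, $(A,B,A',B')$ and $(A',B',A',B')$ give the same value. Their second difference is an integrated square. Hence, almost surely on $\{u_r>0\}$,

$$
P_{\mathbf j}(A)P_{\mathbf j}(B)=P_{\mathbf j}(A')P_{\mathbf j}(B')\qquad\text{for all }\mathbf j .
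$$

In particular, $P_{\mathbf j}(A)P_{\mathbf j}(\emptyset)=P_{\mathbf j}(A-\ell)P_{\mathbf j}(\{\ell\})$ for $\ell\in A$. The tier is infinite, so $P_{\mathbf j}(\emptyset)>0$, and $P_{\mathbf j}$ is a product measure. Since $r$ and $k$ were arbitrary, the proof is complete. ∎

Consequently $f_n(z)$ depends only on the column sums. Filling the columns cyclically realizes all $\mathbf m\in[n]^k$ of a given total with the same row sums. We may therefore write $V_{n,k}(r_1,\dots,r_n)=V_{n,k}(t)$.

### 6.2 The law of the frequencies

Define measures on $(0,1)^k$ by

$$
M_{n_0,k}:=\frac1{k!}\,\mathbb E\sum_{\mathbf j}\ \prod_{j\notin\mathbf j}(1-p_j)^{n_0}\ \delta_{(p_{j_1},\dots,p_{j_k})}.
$$

They are nonzero, and $\int\prod_\ell p_\ell\,\mathrm dM_{n_0,k}\le\mathbb P(K_{n_0}=k)$.

**Lemma 10.** *There is a Radon measure $\nu$ on $(0,1)$ such that, for all $n_0\ge1$ and $k\ge7$,*

$$
M_{n_0,k}=\Big(A_{n_0,k}+B_{n_0,k}\sum_\ell p_\ell\Big)\nu^{\otimes k}.
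$$

*Under (R), all $B_{n_0,k}$ vanish. Under (S), $\nu(\mathrm dp)\propto p^{-1-\alpha}(1-p)^{\theta+\alpha-1}\mathrm dp$.*

*Proof.* Write $M=M_{n_0,k}$. Summing over new columns as in (6.1), for $n\ge n_0$ and all $\mathbf m\in[n]^k$ with total $t$,

$$
\int\prod_\ell p_\ell^{m_\ell}(1-p_\ell)^{n-m_\ell}\,\mathrm dM=v_n(t)\prod_\ell W_{n,m_\ell}, \tag{6.3}
$$

for a positive function $v_n$. Also,

$$
\big\langle (v_{n+1}(t+a))_a,\;L_{m_1}\cdots L_{m_k}\big\rangle=v_n(t). \tag{6.4}
$$

Apply Proposition 8 at $t=3n$, for the large $n$ that it provides. On $[3n,3n+k]$, the function $v_{n+1}$ agrees with a function $v^*$. Under (R), $v^*(t)$ is a multiple of $(\lambda_1/\lambda_0)^t$, with $\lambda_1/\lambda_0\in(0,\infty)$ by positivity. Under (S), it is affine.

We extend this agreement to almost the whole range. Let $G_m:=L_{m-1}L_{m+1}-L_m^2$, which is nonzero by unique factorization. For a fixed large integer $C$ and $C\le m\le n-C$, it vanishes at $\lambda_1/\lambda_0$ under (R), and it is a multiple of $(X-1)^2$ under (S).

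For each $t\in[2m+k-2,\ 2m+(k-2)n]$, choose a product $\Pi_t$ of $k-2$ of the $L_i$ with index total $t-2m$. By (6.4) and the form of $G_m$, the difference $\delta:=v_{n+1}-v^*$ satisfies

$$
\big\langle(\delta(t+a))_a,\;G_m\Pi_t\big\rangle=0 .
$$

Every $L_i$ has two positive coefficients, so the positions of the lowest and highest nonzero coefficients of $G_m\Pi_t$ do not depend on $t$. These recurrences therefore propagate $\delta=0$ upward and downward from $t=3n$. Taking $m=C$ and $m=n-C$ shows that $v_{n+1}=v^*$ on $[2C+k,\ kn-2C]$.

Now let $M^{(n)}$ put mass $\prod_\ell\binom n{m_\ell}$ times (6.3) at the point $\mathbf m/n$. Then $M^{(n)}\to M$ vaguely on $(0,1)^k$, by the law of large numbers and dominated convergence. Markov's inequality supplies a dominating multiple of $\prod_\ell p_\ell$.

Under (R), on each compact set, $M^{(n+1)}$ is eventually a multiple of $\nu_n^{\otimes k}$ along our subsequence, where

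$$
\nu_n:=\sum_m\binom{n+1}m(\lambda_1/\lambda_0)^mW_{n+1,m}\,\delta_{m/(n+1)} .
$$

Choose a test function $\phi\ge0$ with $M(\phi^{\otimes k})>0$. For every test function $\chi$,

$$
\frac{\nu_n(\chi)}{\nu_n(\phi)}\to\frac{M(\chi\otimes\phi^{\otimes(k-1)})}{M(\phi^{\otimes k})}=:\nu(\chi).
$$

Thus $M\propto\nu^{\otimes k}$. The measures $\nu_n$ do not involve $(n_0,k)$, and (R) gives a common subsequence for any two such pairs. So one $\nu$ serves for all of them.

Under (S), equation (5.2) shows that $\binom nmW_{n,m}$ is asymptotically proportional to $m^{-1-\alpha}(n-m)^{\theta+\alpha-1}$, uniformly for $m/n$ in compact subsets of $(0,1)$. Since $v^*$ is affine, the limit has the stated form. ∎

### 6.3 Completion of the proof

Finiteness of $\int\prod_\ell p_\ell\,\mathrm dM_{n,k}$ gives $\int p\,\nu(\mathrm dp)<\infty$. Normalize $\nu$ so that $\mu:=p\,\nu$ is a probability measure. Under (S), this means that $\alpha<1$, $\theta>-\alpha$ and $\mu=\mathrm{beta}(1-\alpha,\theta+\alpha)$.

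For a measure $\nu'$, let $\Lambda_n(\nu')$ be the law on nonzero columns of length $n$ that gives each column with $m$ ones a mass proportional to $\int p^m(1-p)^{n-m}\nu'(\mathrm dp)$. We have

$$
f_n(z)=\int\prod_\ell p_\ell^{m_\ell}(1-p_\ell)^{n-m_\ell}\,\mathrm dM_{n,k}.
$$

The density in Lemma 10 is $\sum_\ell(A/k+Bp_\ell)$. Under (S), the function $A/k+Bp$ is nonnegative on $(0,1)$, so it is a nonnegative combination of $p$ and $1-p$.

Hence, given $K_n=k\ge7$, the matrix $Z_n$ is a shuffle of $k$ independent columns. Of these, $k-1$ have law $\Lambda_n(\nu)$. Under (R), so does the last. Under (S), the last has law $\Lambda_n(p\nu)$ or $\Lambda_n((1-p)\nu)$, chosen at random. Let $I_n$ indicate the choice $p\nu$.

Each ordinary column is nonzero in the first $n_1$ rows with probability $\psi_{n_1}/\psi_n$, where $\psi_n$ is as in (2.2). Since $K_n\to\infty$ while $K_1$ is finite, it follows that $\psi_n\to\infty$ and that $K_n/\psi_n$ is tight. In particular $\nu$ is infinite, so $\alpha\ge0$ under (S).

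Pass to a subsequence along which $(K_n/\psi_n,I_n)$ converges in distribution to some $(\gamma,I)$, and restrict to the first $n_1$ rows. By the Poisson limit for multinomial counts, the ordinary columns converge to $\mathrm{IBP}(\gamma,\mu)$. If $I_n=0$, the last column vanishes on these rows with probability tending to one. If $I_n=1$, it converges to a Bernoulli sequence whose frequency has law $\mu$.

Nondegeneracy gives $\gamma>0$ almost surely. The allocation belongs to the second family if $\mathbb P(I=1)=0$, and to the third otherwise. Together with Sections 2.2 and 4, this proves Theorem 1. ∎

## 7 Conclusion

The two theorems separate what sufficiency permits from what a product rule permits. When only the margins are required to be sufficient, a paintbox may have any law for the number of dishes per customer. When the choice among old dishes is also proportional, the possibility of taking two dishes already forces all dishes to be independent given their frequencies. Thus the generalized IBPs, which include those of Heaukulani and Roy, account for every such model other than the restaurants, up to a random mass and one exceptional dish. Within the nondegenerate class, any other behavior of the row sums requires giving up exchangeability or the product rule.

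Theorem 1 does not cover finite menus, nested dishes or private dishes. Some such restriction is necessary, since every exchangeable allocation with at most one dish is trivially proportional. Theorem 4 applies in all these cases and gives a starting point for classifying them.

## References

Battiston, M., Favaro, S., Roy, D. M., and Teh, Y. W. (2018). A characterization of product-form exchangeable feature probability functions. *Annals of Applied Probability* 28, 1423–1448.

Beraha, M., Camerlenghi, F., and Ghilotti, L. (2025). Extended feature allocation models. arXiv:2502.10257.

Broderick, T., Pitman, J., and Jordan, M. I. (2013). Feature allocations, probability functions, and paintboxes. *Bayesian Analysis* 8.

Campbell, T., Cai, D., and Broderick, T. (2018). Exchangeable trait allocations. *Electronic Journal of Statistics* 12.

Crane, H. and Dempsey, W. (2018). Edge exchangeable models for interaction networks. *Journal of the American Statistical Association* 113.

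Ghilotti, L., Camerlenghi, F., and Rigon, T. (2024). Bayesian analysis of product feature allocation models. arXiv:2408.15806.

Gnedin, A. and Pitman, J. (2006). Exchangeable Gibbs partitions and Stirling triangles. *Journal of Mathematical Sciences* 138.

Griffiths, T. L. and Ghahramani, Z. (2006). Infinite latent feature models and the Indian buffet process. *Advances in Neural Information Processing Systems* 18.

Heaukulani, C. and Roy, D. M. (2020). Gibbs-type Indian buffet processes. *Bayesian Analysis* 15. arXiv:1512.02543.

Kingman, J. F. C. (1978). The representation of partition structures. *Journal of the London Mathematical Society* 18.

Lauritzen, S. L. (2003). Rasch models with exchangeable rows and columns. In *Bayesian Statistics 7*. Oxford University Press.

Roy, D. M. (2014). The continuum-of-urns scheme, generalized beta and Indian buffet processes, and hierarchies thereof. arXiv:1501.00208.

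Teh, Y. W. and Görür, D. (2009). Indian buffet processes with power-law behavior. *Advances in Neural Information Processing Systems* 22.

Williamson, S., Ghahramani, Z., MacEachern, S. N., and Xing, E. P. (2012). Restricting exchangeable nonparametric distributions. arXiv:1209.1145.
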